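# A SHORT PROOF OF THE ASYMPTOTICS OF EXTREME GEOMETRIC QUANTILES

Claude

*Autonomous unpublished manuscript*

**Abstract:**

- For a non-atomic distribution on $\mathbb{R}^d$ which is not carried by a line, Girard and Stupfler expanded the direction of extreme geometric quantiles under a first moment condition, and their magnitude under a second moment condition. This note gives a short proof of their theorem under the same assumptions. The random vector is projected radially onto the sphere which is centred at the quantile and passes through the origin. The mean and the variance of this projection are known exactly, and both expansions follow by dominated convergence, without Taylor expansions or coordinates. The argument is uniform in the direction and extends to distributions with atoms. It also yields short proofs of the two limit theorems of the same authors for their estimator, under the original conditions.

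**Key-Words:**

- *extreme quantile; geometric quantile; radial projection; spatial sign.*

**AMS Subject Classification:**

- 62H05, 62G20, 62G32.

## 1. INTRODUCTION

Consider a random vector $X$ in the Euclidean space $\mathbb{R}^d$, $d\ge 2$, whose open unit ball and unit sphere are denoted by $B^d$ and $S^{d-1}$. Following Chaudhuri [1], the geometric quantile of $X$ with index $v\in B^d$ is

$$q(v)=\arg\min_{q\in\mathbb{R}^d}\ \mathbb{E}\big(\|X-q\|-\|X\|\big)-\langle v,q\rangle. \tag{1.1}$$

The minimiser exists, and it is unique if no straight line carries the distribution of $X$, see [1] or [8, Theorem 1]. The map $q$ determines this distribution [5].

Girard and Stupfler [4] described $q(v)$ near the boundary of the ball, for non-atomic distributions not carried by a line. Their main result, Theorem 2.2 of [4], expands the direction and the magnitude of $q(\alpha u)$, for $u\in S^{d-1}$ and $\alpha\uparrow1$, under first and second moment conditions respectively. It shows that the magnitude is asymptotically determined by the covariance matrix alone. The proof rests on three lemmas. Two of them expand the first-order condition of (1.1), to the first and to the second order, each with its own domination argument. The remaining one supplies a dominating function by solving a maximisation problem. The expansions are then combined in an orthonormal basis, where the variance emerges from a cancellation. Two further expansions are used in [4] to study an estimator of $q(\alpha u)$.

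This work has been continued in several directions. Regularly varying distributions which fail the moment conditions are treated in [3]. Paindaveine and Virta [8] obtain the divergence and the limiting direction of $q(v)$ for distributions which may have atoms, but do not consider the expansions. Singha, Kratz and Vadlamani [9, 10] give sample versions and higher-order terms, building on the method and the lemmas of [4]. We do not know of an earlier proof of the expansions by another method.

The proof given here uses a single auxiliary random vector $Y$, the radial projection of $X$ onto the sphere with centre $q(v)$ which passes through the origin. Up to elementary corrections, the two quantities to be studied are the mean and the variance of $Y$. When $q(v)$ goes to infinity in the direction $u$, the sphere flattens into the hyperplane $u^\perp$, and $Y$ tends to the orthogonal projection of $X$ onto this hyperplane. Since $\|Y\|\le2\|X\|$, the mean and the variance converge as well.

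Two of the ingredients are known. First, a random unit vector with mean $v$ has total variance $1-\|v\|^2$. This is standard in directional statistics [6], and it was applied to geometric quantiles in [10, Proposition 3.6] to obtain lower bounds in terms of halfspace depth. That is the closest precedent we know for our argument. Second, the bound $\|Y\|\le 2\|X\|$ is a form of the Massera–Schäffer inequality [7], see also [2]. Both facts are reproved below. Our contribution is to combine them through $Y$ so as to obtain the exact limits.

Section 2 states the results and introduces $Y$. Section 3 deals with the estimator of [4], and Section 4 compares the two approaches. The proofs are in Section 5. Apart from the existence and uniqueness of $q(v)$, they use only textbook probability.

## 2. DIRECTION AND MAGNITUDE OF EXTREME GEOMETRIC QUANTILES

Unless otherwise stated, we work under the assumptions of [4]: the distribution of $X$ has no atom and is not carried by a straight line. For $u\in S^{d-1}$, let $\Pi_u x=x-\langle x,u\rangle u$ be the orthogonal projection onto $u^\perp$. The first statement is Theorem 2.1 of [4], which needs no moment condition. We reprove it because the main theorem relies on it.

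**Theorem 2.1.** *Let $v$ range over $B^d$.*

**(i)** *If $\|v\|\to1$, then $\|q(v)\|\to\infty$.*

**(ii)** *If $v\to u\in S^{d-1}$, then $q(v)/\|q(v)\|\to u$.*

The main result is Theorem 2.2 of [4], to which we add uniformity in the direction.

**Theorem 2.2.** *The following limits hold as $\alpha\uparrow1$, uniformly in $u\in S^{d-1}$.*

**(i)** *When $\mathbb{E}\|X\|<\infty$,*

$$q(\alpha u)-\|q(\alpha u)\|\,u\ \to\ \mathbb{E}\big(X-\langle X,u\rangle u\big).$$

**(ii)** *When $\mathbb{E}\|X\|^2<\infty$ and $X$ has covariance matrix $\Sigma$,*

$$\|q(\alpha u)\|^2(1-\alpha)\ \to\ \frac12\big(\operatorname{tr}\Sigma-u'\Sigma u\big)>0.$$

Both theorems come from the following construction. Given $v\in B^d$, write

$$\alpha=\|v\|,\qquad q=q(v)=rw,\qquad\text{with } r=\|q\| \text{ and } w\in S^{d-1},$$

where $w$ is arbitrary if $r=0$. Since $X\ne q$ almost surely, we may define

$$U=\frac{q-X}{\|q-X\|},\qquad Y=q-rU=r(w-U). \tag{2.1}$$

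The dependence of these objects on $v$ is left implicit. The map $z\mapsto\|X-z\|$ is 1-Lipschitz and almost surely differentiable at $q$, so the criterion in (1.1) can be differentiated at $q$ under the expectation. This gives the usual first-order condition

$$\mathbb{E}U=v. \tag{2.2}$$

Let $\mathbb{V}(Z)=\mathbb{E}\|Z-\mathbb{E}Z\|^2=\mathbb{E}\|Z\|^2-\|\mathbb{E}Z\|^2$ denote the total variance of a random vector $Z$. As $\|U\|=1$, we have $\mathbb{V}(U)=1-\alpha^2$, and therefore

$$\mathbb{E}Y=q-rv,\qquad \mathbb{V}(Y)=r^2(1-\alpha^2). \tag{2.3}$$

Theorem 2.2 is obtained by passing to the limit in these two identities.

The absence of atoms serves only to construct $U$, and a randomisation makes it unnecessary.

**Proposition 2.1.** *Theorems 2.1 and 2.2 remain valid if $X$ has atoms, provided that its distribution is not carried by a straight line.*

For Theorem 2.1, this extension is due to [8], where some distributions carried by a line are also covered.

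## 3. APPLICATION TO THE ESTIMATION OF EXTREME GEOMETRIC QUANTILES

Assume that $\mathbb{E}\|X\|^2<\infty$, fix $u\in S^{d-1}$ and let $\sigma=(\operatorname{tr}\Sigma-u'\Sigma u)^{1/2}$. The inequality which shows that $Y$ converges also gives a rate, and hence the following remainder estimate.

**Proposition 3.1.** *When $\mathbb{E}\|X\|^3<\infty$,*

$$q(\alpha u)=\frac{\sigma}{\sqrt{2(1-\alpha)}}\,u+\mathrm{O}(1)\qquad\text{as }\alpha\uparrow1.$$

This estimate is implicit in the proof of Theorem 3.2 of [4], and finer expansions are given in [9, 10].

Let $X_1,\dots,X_n$ be independent copies of $X$, with sample mean $\overline X_n$ and sample covariance matrix $\widehat\Sigma_n$, normalised by $1/n$. The estimator proposed in [4] is

$$\widehat q_n(\alpha u)=\frac{\widehat\sigma_n}{\sqrt{2(1-\alpha)}}\,u,\qquad \widehat\sigma_n=\big(\operatorname{tr}\widehat\Sigma_n-u'\widehat\Sigma_nu\big)^{1/2}.$$

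The next statement contains Theorems 3.1 and 3.2 of [4], with the limiting variance written out.

**Theorem 3.1.** *Let $\alpha_n\uparrow1$.*

**(i)** *When $\mathbb{E}\|X\|^2<\infty$, the sequence $\sqrt{1-\alpha_n}\,\big(\widehat q_n(\alpha_nu)-q(\alpha_nu)\big)$ tends to $0$ almost surely.*

**(ii)** *When $\mathbb{E}\|X\|^4<\infty$ and $n(1-\alpha_n)\to0$,*

$$\sqrt{n(1-\alpha_n)}\,\big(\widehat q_n(\alpha_nu)-q(\alpha_nu)\big)\xrightarrow{d}Nu,$$

*where $N$ is a centred, possibly degenerate, Gaussian variable with variance $\operatorname{Var}\big(\|\Pi_u(X-\mathbb{E}X)\|^2\big)/(8\sigma^2)$.*

## 4. CONCLUDING REMARKS

In [4], the first-order condition is expanded along fixed vectors and along the moving vector $w$. The latter expansion produces an uncentred second moment, and the former is needed to centre it. Here, taking the squared norm of (2.2) produces a variance before any limit is taken. The convergence of $Y$ is then enough for both parts of Theorem 2.2, and the elementary Lemma 5.1 below takes the place of Lemmas 6.1–6.5 of [4].

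The construction also explains the form of the result. The constant $\operatorname{tr}\Sigma-u'\Sigma u$ is the total variance of $\Pi_uX$. Seen from a remote point in the direction $u$, only the spread of $X$ across the line of sight is visible to first order. This is why, as observed in [4], extreme quantiles are largest in the direction in which $X$ varies least.

## 5. PROOFS

Paragraph 5.1 states one geometric lemma. The results of Sections 2 and 3 are deduced from it in Paragraph 5.2, and the lemma is checked in Paragraph 5.3.

### 5.1. A preliminary result

The lemma compares radial and orthogonal projections.

**Lemma 5.1.** *Let $x=rw-\rho s$ and $y=r(w-s)$, where $r,\rho\ge0$ and $w,s\in S^{d-1}$. Then, for every $u\in S^{d-1}$,*

$$\|y\|\le2\|x\|\qquad\text{and}\qquad\|y-\Pi_ux\|\le2\|x\|\max\big(\|s-u\|,\|w-u\|\big).$$

Since $X=rw-\|q-X\|\,U$, it applies to $(x,s,y)=(X,U,Y)$.

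### 5.2. Proofs of the main results

We use the notation of Section 2. Limits in $v$ are taken along arbitrary sequences in $B^d$.

**Proof of Theorem 2.1:** For $u\in S^{d-1}$, equation (2.2) gives $\mathbb{E}\|U-u\|^2=2(1-\langle u,v\rangle)$. Hence

$$U\to u\ \text{ in probability as } v\to u. \tag{5.1}$$

**(i)** If the claim fails, compactness provides a sequence along which $v\to u\in S^{d-1}$ and $q\to q_\infty\in\mathbb{R}^d$. Taking limits in probability in $X=q-\|q-X\|\,U$ gives $X=q_\infty-\|q_\infty-X\|\,u$ almost surely. Thus $X$ lies on the line $q_\infty+\mathbb{R}u$, which is excluded.

**(ii)** Since $w=U+Y/r$, Lemma 5.1 gives $\|w-u\|\le\|U-u\|+2\|X\|/r$. The right-hand side tends to $0$ in probability, by (5.1) and (i). The left-hand side is deterministic, so $w\to u$. □

**Proof of Theorem 2.2:** Let $v\to u\in S^{d-1}$. By Lemma 5.1, (5.1) and Theorem 2.1(ii),

$$\|Y\|\le2\|X\|\qquad\text{and}\qquad Y\to\Pi_uX\ \text{ in probability}.$$

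We apply the dominated convergence theorem, in its version for convergence in probability.

**(i)** If $\mathbb{E}\|X\|<\infty$, it gives $\mathbb{E}Y\to\mathbb{E}\,\Pi_uX$. By (2.3),

$$0\le r(1-\alpha)\le r\big(1-\langle v,w\rangle\big)=\langle\mathbb{E}Y,w\rangle\ \to\ \langle\mathbb{E}\,\Pi_uX,u\rangle=0,$$

and so

$$q-r\,\frac v\alpha=\mathbb{E}Y-r(1-\alpha)\,\frac v\alpha\ \to\ \mathbb{E}\,\Pi_uX.$$

**(ii)** If $\mathbb{E}\|X\|^2<\infty$, it also gives $\mathbb{V}(Y)\to\mathbb{V}(\Pi_uX)$. By (2.3) and Pythagoras' theorem,

$$r^2(1-\alpha)=\frac{\mathbb{V}(Y)}{1+\alpha}\ \to\ \frac12\,\mathbb{V}(\Pi_uX)=\frac12\big(\operatorname{tr}\Sigma-u'\Sigma u\big).$$

This limit is positive, for otherwise $\Pi_uX$ would be almost surely constant and $X$ would lie on a line.

Taking $v=\alpha u$ gives the stated limits. They were proved along every sequence $v=\alpha_nu_n$ with $\alpha_n\to1$ and $u_n\to u$, and they are continuous in $u$. By compactness of $S^{d-1}$, they are uniform. □

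The remaining proofs concern the extension to atoms and the estimator.

**Proof of Proposition 2.1:** The identities (2.3) and the two proofs above only require a random unit vector $U$ such that $q-X=\|q-X\|\,U$ and $\mathbb{E}U=v$. Define $U$ by (2.1) on $\{X\ne q\}$, and set $m=\mathbb{E}(U\mathbb{1}_{\{X\ne q\}})$ and $p=\mathbb{P}(X=q)$. By dominated convergence, the one-sided derivative of the criterion in (1.1) at $q$ in a direction $h$ equals

$$\langle m-v,h\rangle+p\|h\|.$$

It is nonnegative because $q$ is a minimiser. The choice $h=v-m$ shows that $\|v-m\|\le p$, so that $v-m=pte$ for some $t\in[0,1]$ and $e\in S^{d-1}$.

Enlarging the probability space if necessary, take one variable $\xi$, uniform on $[-1,1]$ and independent of $X$. On $\{X=q\}$, put $U=e$ if $\xi\le t$ and $U=-e$ otherwise. Then $\mathbb{E}U=m+pte=v$, as required. □

**Proof of Proposition 3.1:** Take $v=\alpha u$. By Theorem 2.2(i), there is a constant $C$ such that $r\|w-u\|\le C$ for $\alpha$ close to $1$. Lemma 5.1 gives first $r\|U-u\|\le C+2\|X\|$, and then

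$$r\,\|Y-\Pi_uX\|\le2\|X\|\,\big(C+2\|X\|\big).$$

Put $Z=Y+\Pi_uX$, so that $\|Z\|\le3\|X\|$. Since $\mathbb{E}\|X\|^3<\infty$,

$$r^2(1-\alpha^2)-\sigma^2=\mathbb{V}(Y)-\mathbb{V}(\Pi_uX)=\mathbb{E}\big\langle Y-\Pi_uX,\,Z-\mathbb{E}Z\big\rangle=\mathrm{O}(1/r).$$

Moreover, $1/r=\mathrm{O}(\sqrt{1-\alpha})$ by Theorem 2.2(ii). Dividing by $r\sqrt{1-\alpha^2}+\sigma\ge\sigma>0$, and then by $\sqrt{1-\alpha^2}$, we get

$$r=\frac{\sigma}{\sqrt{1-\alpha^2}}+\mathrm{O}(1)=\frac{\sigma}{\sqrt{2(1-\alpha)}}+\mathrm{O}(1).$$

The claim follows because $\|q-ru\|\le C$. □

**Proof of Theorem 3.1:** With $\mu=\mathbb{E}X$, we have

$$\widehat\sigma_n^2=\frac1n\sum_{k=1}^n\|\Pi_u(X_k-\mu)\|^2-\|\Pi_u(\overline X_n-\mu)\|^2. \tag{5.2}$$

**(i)** The strong law of large numbers gives $\widehat\sigma_n\to\sigma$, so $\sqrt{1-\alpha_n}\,\widehat q_n(\alpha_nu)\to\sigma u/\sqrt2$ almost surely. By Theorems 2.1(ii) and 2.2(ii), $\sqrt{1-\alpha_n}\,q(\alpha_nu)$ has the same limit.

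**(ii)** By Proposition 3.1,

$$\sqrt{n(1-\alpha_n)}\,\big(\widehat q_n(\alpha_nu)-q(\alpha_nu)\big)=\frac{\sqrt n\,(\widehat\sigma_n^2-\sigma^2)}{\sqrt2\,(\widehat\sigma_n+\sigma)}\,u+\mathrm{O}\big(\sqrt{n(1-\alpha_n)}\big),$$

and the remainder tends to $0$. The last term of (5.2) is $\mathrm{O}_{\mathbb{P}}(1/n)$. By the central limit theorem, $\sqrt n\,(\widehat\sigma_n^2-\sigma^2)$ is therefore asymptotically centred Gaussian with variance $\operatorname{Var}(\|\Pi_u(X-\mu)\|^2)$. The denominator tends almost surely to $2\sqrt2\,\sigma$, and Slutsky's lemma gives the result. □

### 5.3. Proof of the preliminary result

**Proof of Lemma 5.1:** Put $D=r-\rho$, so that $y=x-Ds$. Since $\langle w,s\rangle\le1$,

$$\langle x,s\rangle=r\langle w,s\rangle-\rho\ \le\ D\ \le\ r-\rho\langle w,s\rangle=\langle x,w\rangle.$$

Hence $|D|\le\|x\|$, which gives the first inequality. The same bounds on $D$ show that $|D-\langle x,u\rangle|\le\|x\|\max(\|s-u\|,\|w-u\|)$. The second inequality then follows from

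$$y-\Pi_ux=\big(\langle x,u\rangle-D\big)u+D(u-s).\qquad\square$$

## REFERENCES

[1] Chaudhuri, P. (1996). On a geometric notion of quantiles for multivariate data, *J. Amer. Statist. Assoc.*, **91**(434), 862–872.

[2] Dunkl, C. F. and Williams, K. S. (1964). A simple norm inequality, *Amer. Math. Monthly*, **71**(1), 53–54.

[3] Girard, S. and Stupfler, G. (2015). Extreme geometric quantiles in a multivariate regular variation framework, *Extremes*, **18**, 629–663.

[4] Girard, S. and Stupfler, G. (2017). Intriguing properties of extreme geometric quantiles, *REVSTAT*, **15**(1), 107–139.

[5] Koltchinskii, V. I. (1997). M-estimation, convexity and quantiles, *Ann. Statist.*, **25**(2), 435–477.

[6] Mardia, K. V. and Jupp, P. E. (2000). *Directional Statistics*, Wiley, Chichester.

[7] Massera, J. L. and Schäffer, J. J. (1958). Linear differential equations and functional analysis, I, *Ann. of Math.*, **67**(3), 517–573.

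[8] Paindaveine, D. and Virta, J. (2021). *On the behavior of extreme d-dimensional spatial quantiles under minimal assumptions.* In "Advances in Contemporary Statistics and Econometrics" (A. Daouia and A. Ruiz-Gazen, Eds.), Springer, Cham. arXiv:2001.10877.

[9] Singha, S.; Kratz, M. and Vadlamani, S. (2023). Extremal behaviour and convergence rates for sample-based geometric quantiles and half space depths, arXiv:2306.10789.

[10] Singha, S.; Kratz, M. and Vadlamani, S. (2026). Extreme geometric quantiles under minimal assumptions, with a connection to Tukey depth, arXiv:2603.04347.
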